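# Quantum Verblunsky coefficients for Macdonald's circular ensemble and a deformation of the Sine$_\beta$ process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<q,t<1$ we realize Macdonald's weight on the torus as the law of the zeros of a Szegő polynomial with independent Verblunsky coefficients. The coefficients are $q$-oscillators in thermal states, and the polynomial is the quantum characteristic polynomial of a unitary matrix. Using this model, we prove that the rescaled points and their characteristic polynomial converge in law when $n(1-q)\to\kappa\in[0,\infty)$ and $\log t/\log q\to\beta/2\in(0,\infty)$. The limit process is Sine$_\beta$ for $\kappa=0$. For $\kappa>0$ and $\beta\ne2$ it differs from every Sine$_{\beta'}$. For the Koornwinder weight with parameters in $(-1,1)$ we give a parallel formula for averages of products of characteristic polynomials, with a product functional in place of a state.

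**MSC-class**: primary 60B20; secondary 33D52, 46L53, 60G55.
**Keywords**: characteristic polynomial, Macdonald weight, Verblunsky coefficient, $q$-oscillator, Sine$_\beta$ process.

## 1 Introduction

The Keating–Snaith formula [KS] writes the moments of the characteristic polynomial of the circular $\beta$-ensemble as products of $n$ factors. There is a probabilistic reason for this. Killip and Nenciu [KN] realized the ensemble by a unitary matrix built from $n$ independent Verblunsky coefficients, and each factor is a moment of one independent variable [BHNY, BNR]. The same model led Killip and Stoiciu [KSt] to the bulk limit of the ensemble, the Sine$_\beta$ process (see also [VV1]).

Matsumoto [M], in his study of compact symmetric spaces, replaced the weight of this ensemble by Macdonald's weight
$$\Delta^{\rm Mac}(\mathbf z;q,t)=\prod_{1\le i<j\le n}\left|\frac{(z_i/z_j;q)_\infty}{(tz_i/z_j;q)_\infty}\right|^2,\qquad \mathbf z\in\mathbb T^n .$$
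Write $\langle\cdot\rangle_n^{(q,t)}$ for the normalized average, and put $\Psi^{\rm A}(\mathbf z;x)=\prod_j(1+xz_j)$. He proved [M, Corollary 3.2] that
$$\Big\langle\prod_{i=0}^{k-1}|\Psi^{\rm A}(\mathbf z;q^{i+1/2})|^2\Big\rangle_n^{(q,t)}=\prod_{j=0}^{n-1}\frac{(q^{k+1}t^j;q)_k}{(qt^j;q)_k}.\tag{1.1}$$
This is again a product of $n$ factors, but no matrix comes with it. We ask: *of which matrix is $\Psi^{\rm A}$ the characteristic polynomial, and what are its independent parameters?*

The answer is that the Killip–Nenciu construction survives if the $j$-th coefficient satisfies $\alpha\alpha^*-q\alpha^*\alpha=1-q$ and is placed in the thermal state of parameter $t^j$. The zeros of the resulting polynomial are still ordinary random variables, and their density is proportional to $\Delta^{\rm Mac}$. For $q\neq t$, no sequence of independent rotation-invariant scalar coefficients has this property for all $n$.

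Our main application is the bulk limit for $n(1-q)\to\kappa<\infty$ and $\log t/\log q\to\beta/2>0$. We obtain a continuous family of point processes Sine$_{\beta,\kappa}$ with Sine$_{\beta,0}=$ Sine$_\beta$. For $\kappa>0$ their pair interaction is
$$w(u)=\left|\frac{\Gamma(\beta/2+iu/\kappa)}{\Gamma(iu/\kappa)}\right|^2,\tag{1.2}$$
which behaves like $u^2$ at short range and like $|u|^\beta$ at long range. The characteristic polynomial converges as well. This extends the limit theorems of [KSt], [CNN] and [VV2], which correspond to $\kappa=0$.

The algebra behind the model is known. Its transfer matrices are those of the $q$-boson chain, whose connection with $q$-Whittaker polynomials is described in [Ko, DP]. The same oscillators give matrix product formulas for Macdonald and Koornwinder polynomials [CGW, FV]. As far as we know, the probabilistic model and the limit theorem are new. The Macdonald-level point processes of Olshanski [O] are different objects, namely discrete ensembles with $q$ and $t$ fixed.

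We collect preliminaries in §2, construct the model in §3, and prove the bulk limit in §4. Type BC is treated in §5. In §6 we compare the limit $q\to1$ with the known models for compact symmetric spaces.

## 2 Basic properties of $q$-Whittaker polynomials and $q$-oscillators

Throughout, $0<q,t<1$. We abbreviate $(a;q)_m$ to $(a)_m$, and $(a)_m(b)_m$ to $(a,b)_m$.

For a weakly decreasing $\lambda\in\mathbb Z^n$ put $m_j=\lambda_j-\lambda_{j+1}$ for $1\le j<n$. Let $P_\lambda(\mathbf z)$ be the Macdonald polynomial with parameters $(q,0)$, extended by $P_{\lambda+(1^n)}=z_1\cdots z_nP_\lambda$. We use the following facts from [Mac, Chapter VI].

The functions $\hat P_\lambda=P_\lambda\prod_{j<n}(q)_{m_j}^{-1/2}$ form an orthonormal basis of the space $L^2_{\rm sym}$ of symmetric functions that are square integrable for $\langle\cdot\rangle_n^{(q,0)}$. By the branching rule, $\sup_{\mathbb T^n}|P_\lambda|$ grows at most polynomially in $\lambda$. The Cauchy identity and the Pieri rule read
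$$\sum_{\lambda_n\ge0}\frac{\hat P_\lambda(\mathbf x)\hat P_\lambda(\mathbf y)}{(q)_{\lambda_n}}=\prod_{i,j}\frac1{(x_iy_j)_\infty},\tag{2.1}$$
$$\Psi^{\rm A}(\mathbf z;x)P_\lambda=\sum_{\sigma\in\{0,1\}^n}x^{|\sigma|}\prod_{j:\,\sigma_j<\sigma_{j+1}}(1-q^{m_j})\cdot P_{\lambda+\sigma}.\tag{2.2}$$

On $\ell^2(\mathbb Z_{\ge0})$ define $Ne_m=me_m$ and $\alpha e_m=\sqrt{1-q^m}\,e_{m-1}$. Then
$$\alpha^*\alpha=1-q^N,\qquad \alpha\alpha^*=1-q^{N+1}.\tag{2.3}$$
For $0<s<1$ the thermal state is $\omega_s(X)=(1-s)\operatorname{Tr}(s^NX)$. It vanishes on words with unequal numbers of $\alpha$ and $\alpha^*$. By the $q$-binomial theorem,
$$\omega_s(\alpha^l\alpha^{*l})=\frac{(q)_l}{(sq)_l},\qquad \omega_s(\alpha^{*l}\alpha^l)=s^l\frac{(q)_l}{(sq)_l}.\tag{2.4}$$

## 3 A matrix model for $\Delta^{\rm Mac}(\mathbf z;q,t)$

Let $\mathcal H=\ell^2(\mathbb Z)\otimes\ell^2(\mathbb Z_{\ge0})^{\otimes(n-1)}$, with factors numbered $0,\dots,n-1$. On factor $0$ put $\alpha_0e_m=e_{m-1}$ and $N_0e_m=me_m$. In the vector state $e_0$, the unitary $\alpha_0$ is a uniform random phase. On factor $j\ge1$ let $\alpha_j,N_j$ be copies of $\alpha,N$, in the state $\omega_{t^j}$. Let $\omega$ be the product state.

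We run the Szegő recursion with these coefficients:
$$L_j(x)=\begin{pmatrix}1&\alpha_j^*\\ x\alpha_j&x\end{pmatrix},\qquad \binom{U_k(x)}{V_k(x)}=L_{k-1}(x)\cdots L_0(x)\binom10,\qquad \Psi_k=U_k+V_k .$$
Multiplying out gives
$$\Psi_n(x)=\sum_{\sigma\in\{0,1\}^n}x^{|\sigma|}\,\alpha_0^{\sigma_1}\prod_{j:\,\sigma_j>\sigma_{j+1}}\alpha_j^*\prod_{j:\,\sigma_j<\sigma_{j+1}}\alpha_j .\tag{3.1}$$

**Theorem 3.1.** (i) *There is a unitary map $\mathcal H\to L^2_{\rm sym}$ which carries $\Psi_n(x)$, for every $x$, to multiplication by $\Psi^{\rm A}(\mathbf z;x)$. In particular the coefficients of $\Psi_n$ are commuting normal operators.*

(ii) *Let $f$ be a continuous symmetric function on $\mathbb T^n$, and let $f(Z)$ be the corresponding operator on $\mathcal H$. Then $\omega(f(Z))=\langle f\rangle_n^{(q,t)}$.*

*Proof.* Send $e_{-\lambda_1}\otimes e_{m_1}\otimes\dots\otimes e_{m_{n-1}}$ to $\hat P_\lambda$. Adding $\sigma$ to $\lambda$ changes $-\lambda_1$ by $-\sigma_1$ and $m_j$ by $\sigma_j-\sigma_{j+1}$. When (2.2) is written in the basis $\hat P_\lambda$, lowering $m_j$ has weight $\sqrt{1-q^{m_j}}$ and raising it has weight $\sqrt{1-q^{m_j+1}}$. This is (3.1), and (i) follows.

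On the torus $|\hat P_\lambda|$ depends only on $m_1,\dots,m_{n-1}$. Hence
$$\omega(f(Z))=\prod_{j<n}(1-t^j)\cdot\Big\langle f\sum_{m_1,\dots,m_{n-1}}t^{\sum_j jm_j}|\hat P_\lambda|^2\Big\rangle_n^{(q,0)}.$$
Put $\mathbf x=t\mathbf z$ and $\mathbf y=\mathbf z^{-1}$ in (2.1). Since $|\lambda|=\sum_{j<n}jm_j+n\lambda_n$, the sum over $\lambda_n$ factors out and equals $1/(t^n)_\infty$. So the sum above is $(t^n)_\infty\prod_{i,j}(tz_i/z_j)_\infty^{-1}$. This is a constant multiple of $\Delta^{\rm Mac}(\mathbf z;q,t)/\Delta^{\rm Mac}(\mathbf z;q,0)$, and the case $f=1$ fixes the constant. ∎

Part (i) is the known diagonalization of the open $q$-boson chain. The Cauchy identity is evaluated on the diagonal in a similar way, for Hall–Littlewood polynomials, in [HW1].

**Remark 3.1.** Put $X_j=\prod_{i=0}^{k-1}(1+q^{i+1/2}\alpha_j)$. By (2.4) and the $q$-Gauss sum, $\omega(X_j^*X_j)=(q^{k+1}t^j)_k/(qt^j)_k$. Thus the $j$-th factor in (1.1) is a moment of $\alpha_j$ alone.

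We now exhibit the matrix. Let $\Theta_j$ be the $n\times n$ identity matrix with the block
$$\begin{pmatrix}\alpha_j^*&q^{N_j/2}\\-q^{(N_j+1)/2}&\alpha_j\end{pmatrix}$$
in positions $j,j+1$. This block is the fundamental matrix of Woronowicz's quantum $SU(2)$ [Wo]. Put $M=\operatorname{diag}(\alpha_0,1,\dots,1)\,\Theta_1\cdots\Theta_{n-1}$. For $I=\{i_1<\dots<i_r\}$ define the quantum principal minor
$${\det}_qM_I=\sum_{\pi\in\mathfrak S_r}(-q^{-1/2})^{\ell(\pi)}M_{i_1i_{\pi(1)}}\cdots M_{i_ri_{\pi(r)}} .$$

**Proposition 3.2.** *The matrix $M$ is unitary, and $\Psi_n(x)=\sum_{I}x^{|I|}\det_qM_I$.*

*Proof.* Unitarity of $\Theta_j$ follows from (2.3) and $\alpha q^{N/2}=q^{(N+1)/2}\alpha$.

Take symbols $v_1,\dots,v_n$ commuting with all operators, with $v_i^2=0$ and $v_lv_i=-q^{-1/2}v_iv_l$ for $i<l$. Then $\det_qM_I$ is the coefficient of $v_{i_1}\cdots v_{i_r}$ in its own image under $v_i\mapsto\sum_lM_{il}v_l$. The same operator identities show that the substitution by $\Theta_j$ preserves the relations among the $v_i$ and fixes $v_jv_{j+1}$. Entries of different factors of $M$ commute, so the substitutions may be composed.

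Only $\Theta_j$ can change the number of indices that are at most $j$. A diagonal coefficient for $M$ is therefore the product of the diagonal coefficients for its factors. This product is the term of (3.1) in which $\sigma$ is the indicator of $I$. ∎

For commuting entries and $q=1$, the sum in Proposition 3.2 is $\det(I+xM)$. The next result shows why we use operators.

**Proposition 3.3.** *Let $\alpha_0,\alpha_1,\alpha_2$ be independent, bounded, rotation-invariant complex random variables with $|\alpha_0|=1$. Suppose that, for $n=2$ and $n=3$, the polynomial (3.1) has the law of $\Psi^{\rm A}$ under $\langle\cdot\rangle_n^{(q,t)}$. Then $q=t$.*

*Proof.* Let $\mathsf e_r$ be the coefficient of $x^r$, and put $a_j=\mathbb E|\alpha_j|^2$. Macdonald's norm formula gives
$$c_n:=\langle|\mathsf e_1|^2\rangle_n^{(q,t)}=\frac{(1-q)(1-t^n)}{(1-t)(1-qt^{n-1})}.$$
Since $\bar{\mathsf e}_1=\mathsf e_{n-1}\bar{\mathsf e}_n$, this is also the coefficient of $\mathsf e_n$ in the Macdonald expansion of $\mathsf e_1\mathsf e_{n-1}$. The Pieri rule then gives $\langle\mathsf e_1^3\bar{\mathsf e}_3\rangle_3^{(q,t)}=c_2c_3$.

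Computing the same averages from (3.1) yields $c_2=2a_1$, $c_3=a_1+a_1a_2+a_2$ and $c_2c_3=6a_1a_2$. Eliminating $a_1$ and $a_2$, we get
$$0=\frac4{c_2}-\frac3{c_3}-1=\frac{(q-t)(1-t)^2}{(1-q)(1+t)(1+t+t^2)}.\qquad∎$$

## 4 The bulk limit

### 4.1 Statement and notation

Let $q=e^{-\hbar}$ and $t=q^\theta$ depend on $n$, and assume
$$n\hbar\to\kappa\in[0,\infty),\qquad \theta\to\beta/2\in(0,\infty).\tag{4.1}$$
With $\mathbf z$ distributed according to $\Delta^{\rm Mac}$, put
$$\zeta_n(u)=\Psi^{\rm A}(\mathbf z;e^{-iu/n})/\Psi^{\rm A}(\mathbf z;1).$$
Let $\gamma_n$ be its set of zeros in $(-\pi n,\pi n]$. These are the arguments of the points $-z_j$, multiplied by $n$.

**Theorem 4.1.** *Under (4.1), $\zeta_n$ converges in law, for locally uniform convergence on $\mathbb C$, to a random entire function. Jointly, $\gamma_n$ converges to the zero process of this function, which we call ${\rm Sine}_{\beta,\kappa}$. The limit law depends only on $(\beta,\kappa)$, and does so continuously. For $\kappa=0$ it is the limit of the circular $\beta$-ensemble.*

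The Prüfer phase used in [KSt] is not available as a real random variable here, so we work with bounded ratios of operators. We cut the product of the $L_j$ at $k=\lceil\varepsilon n\rceil$, where $0<\varepsilon<1$. The left block contributes essentially one uniform phase, and the right block has a continuum limit.

Fix $y_0>\kappa(1+\beta)/2$ and put $x_0=e^{-y_0/n}$. We take $n$ large, so that $x_0\le q^{1/2}t$. Until the tightness argument in §4.4, $x=e^{-y/n}$ with $y$ real and $|y|\le y_0$.

For $z\in\mathbb T$ we have $|1+xz|^2\le(x/x_0)|1+x_0z|^2$. So Theorem 3.1(i) gives
$$\|\Psi_m(x)\Psi_m(x_0)^{-1}\|\le x_0^{-m}\le e^{y_0}\qquad(m\le n).\tag{4.2}$$

We regard operators as continuous functions of the phase $\alpha_0$, and put $\|X\|_2=\omega(X^*X)^{1/2}$. Then $\omega(X)=\tau(\varrho X)$, where $\varrho=\prod_{j\ge1}(1-t^j)t^{jN_j}$ and $\tau$ is the operator trace averaged over $\alpha_0$. Since $\alpha_j\varrho^s=t^{js}\varrho^s\alpha_j$ for $s>0$,
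$$L_j(x)\varrho^s=\varrho^s\begin{pmatrix}1&0\\0&t^{(j+1)s}\end{pmatrix}L_j(t^{-s}x)\begin{pmatrix}1&0\\0&t^{-js}\end{pmatrix}.\tag{4.3}$$
For $\xi\in\mathbb T$, conjugation by $\xi^{-\sum N_j}$ preserves $\omega$, fixes $U_k$, and multiplies $V_k$ by $\xi$. We call this the gauge symmetry.

### 4.2 The left block

Put
$$\hat U(x)=U_k(x)U_k(x_0)^{-1},\quad \hat V(x)=V_k(x)U_k(x_0)^{-1},\quad F=\hat V(x_0),\quad \delta=(x_0^{-2k}-1)^{1/2}.$$

**Lemma 4.2.** *These operators are well defined, $\|F\|\le1$, and $\omega(F^{*i}F^l)=0$ for $i\ne l$. For $i\ge0$,*
$$\|(\hat U(x)-1)F^i\|_2\le2\delta,\qquad\|(\hat V(x)-F)F^i\|_2\le2\delta,\qquad 1-4i\delta\le\|F^i\|_2\le1 .$$

*Proof.* The operators $U_j,V_j$ commute with $\alpha_j$ and $\alpha_j^*$. For $j\ge1$ and any $x>0$, (2.3) gives
$$U_{j+1}^*U_{j+1}-x^{-2}V_{j+1}^*V_{j+1}=q^{N_j}(U_j^*U_j-qV_j^*V_j).$$
Also $U_1=1$ and $V_1=x\alpha_0$. By induction, $V_j^*V_j\le x^2U_j^*U_j$ for $x\le q^{-1/2}$, with equality at $x=q^{-1/2}$. For $x<1$, the relation $U_{j+1}=(1+\alpha_j^*V_jU_j^{-1})U_j$ then shows inductively that $U_j$ is invertible and $\|V_jU_j^{-1}\|\le x$. The orthogonality of the powers of $F$ follows from the gauge symmetry.

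By (4.3), $F\varrho^{1/2}=\varrho^{1/2}\,t^{k/2}(V_kU_k^{-1})(t^{-1/2}x_0)$. The operator to the right of $\varrho^{1/2}$ is a contraction, so
$$\|XF\|_2\le\|X\|_2\quad\text{for every }X.\tag{4.4}$$

Let $R^\pm=(U_k\pm V_k)(x)\,(U_k\pm V_k)(x_0)^{-1}$. Rotation invariance of the $k$-point ensemble gives $\omega(R^+)=1$, so $\|R^+-1\|_2\le\delta$ by (4.2). The gauge symmetry gives the same bound for $R^-$. Now $\hat U\pm\hat V=R^\pm(1\pm F)$, that is,
$$(\hat U-1)\pm(\hat V-F)=(R^\pm-1)(1\pm F).$$
Together with (4.4), this proves the first two estimates.

The point $x=q^{-1/2}$ lies in the permitted range, and there $\|\hat VF^i\|_2=q^{-1/2}\|\hat UF^i\|_2$. Hence $\|F^{i+1}\|_2\ge\|F^i\|_2-4\delta$. ∎

### 4.3 The right block

Define the row vector $(A(x),B(x))=(1,1)L_{n-1}(x)\cdots L_k(x)$, so that $\Psi_n=AU_k+BV_k$. Put
$$\hat A(x)=A(x)A(x_0)^{-1},\qquad\hat B(x)=B(x)A(x_0)^{-1},\qquad G=\hat B(x_0).$$

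**Lemma 4.3.** *These operators are well defined, $\|G\|\le1$, and the norms of $\hat A(x),\hat B(x)$ are at most $2e^{2y_0}$. Fix $\varepsilon$ and finitely many values of $y$. If $Q,Q'$ are fixed noncommutative polynomials in the corresponding $\hat A(x),\hat B(x)$, then $\omega(Q'^*Q)$ converges as $n\to\infty$.*

*Proof.* **Step 1: bounds.** Let $(A_j,B_j)=(1,c)L_{n-1}(x')\cdots L_j(x')$, where $0\le c\le1$ and $0<x'\le q^{1/2}$. By (2.3),
$$A_j^*A_j-B_j^*B_j=q^{N_j}(qA_{j+1}^*A_{j+1}-x'^2B_{j+1}^*B_{j+1}).$$
By downward induction, $A_j=(1+x'\alpha_jG_{j+1})A_{j+1}$ is invertible and $G_j=B_jA_j^{-1}$ is a contraction. This covers $A(x_0)$ and $G$.

The operator $A(x)\pm x\alpha_0B(x)$ is the polynomial (3.1) built from $\pm\alpha_0,\alpha_k,\dots,\alpha_{n-1}$, so (4.2) applies to it. Thus $\|\hat A\pm x\alpha_0\hat B\|\le e^{y_0}\|1\pm x_0\alpha_0G\|\le2e^{y_0}$, which gives the norm bounds.

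From now on $C$ denotes constants that may depend on $\varepsilon$ but not on $n$.

**Step 2: an inequality.** We claim that every contraction $S$ on the factors $k,\dots,n-1$ satisfies
$$\|S\|_2^2\le C\,\|SA(x_0)\|_2 .\tag{4.5}$$
Take $c=t^n$ and $x'=x_0/t$ in Step 1. Then $A(x_0)\varrho=\varrho A_k$ by (4.3). Cyclicity of $\tau$ and the Cauchy–Schwarz inequality give
$$\omega(S^*S)=\omega(A_k^{-1}S^*SA(x_0))\le\omega\big(A_k^{-1}(A_k^{-1})^*\big)^{1/2}\,\|SA(x_0)\|_2 .$$
Expand $(1+x'\alpha_jG_{j+1})^{-1}$ as a geometric series and average over factor $j$. With $s=t^j$, (2.4) gives
$$\frac{\omega(A_j^{-1}(A_j^{-1})^*)}{\omega(A_{j+1}^{-1}(A_{j+1}^{-1})^*)}\le\sum_{l\ge0}q^l\frac{(q)_l}{(sq)_l}\le\frac{1-s}{q-s}\le1+\frac Cn .$$
For the middle inequality, note that $s<q$ for large $n$. The $l$-th term is $(T_l-T_{l+1})/(q-s)$, where $T_l=(1-sq^l)(q)_l/(sq)_l$, so the sum telescopes. The last inequality follows from (4.1) and $j\ge\varepsilon n$. Multiplying over $j$ proves (4.5).

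**Step 3: a common Hilbert space.** Let $\mathfrak h=L^2[\varepsilon,1]$. Consider the symmetric Fock space over $\mathfrak h\oplus\mathfrak h$, with vacuum $\Omega$, annihilation operators $\mathsf a(v)$, and Weyl operators $W(v)=\exp i(\mathsf a(v)+\mathsf a(v)^*)$. The map $v\mapsto W(v)$ is strongly continuous.

On $I_j=[j/n,(j+1)/n)$, for $k\le j<n$, put $g^n_-=n\hbar t^j/(1-t^j)$ and $g_+^n=g_-^n+n\hbar$. Put $g^n_\pm=0$ elsewhere. These functions converge boundedly almost everywhere to
$$g_-(s)=\frac{\kappa}{e^{\beta\kappa s/2}-1},\qquad g_+(s)=g_-(s)+\kappa,$$
where $g_-(s)=2/(\beta s)$ if $\kappa=0$. Define
$$\mathsf b_j=\mathsf a\big(\sqrt{g^n_+}1_{I_j},\,0\big)+\mathsf a\big(0,\,\sqrt{g^n_-}1_{I_j}\big)^* .$$
The operators $\hbar^{-1/2}\mathsf b_j$ are independent canonical boson modes, and in the vacuum they are thermal with parameters $t^j$. By the Stone–von Neumann theorem, the von Neumann algebra $\mathcal M_n$ that they generate is isomorphic to the algebra of all bounded operators on the factors $k,\dots,n-1$. Under this identification $\mathsf b_je_m=\sqrt{\hbar m}\,e_{m-1}$, and the vacuum state is $\omega$.

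Consider the real subspaces
$$K=\{(\sqrt{g_+}\,\phi,\sqrt{g_-}\,\bar\phi):\phi\in\mathfrak h\},\qquad K'=\{(\sqrt{g_-}\,\phi,\sqrt{g_+}\,\bar\phi):\phi\in\mathfrak h\}.$$
Since $g_\pm$ are bounded above and below, $K$ and $K'$ are symplectic complements of each other, and $K'+iK'=\mathfrak h\oplus\mathfrak h$. By Araki's theorem [A], the von Neumann algebras generated by $W(K)$ and $W(K')$ are commutants of each other, and $\Omega$ is cyclic for the second.

Replacing $g_\pm$ by $g^n_\pm$ and $\phi$ by step functions gives two approximation properties:

- (a) every element of $W(K)$ is a strong limit of unitaries in $\mathcal M_n$;
- (b) every element of $W(K')$ is a strong limit of unitaries commuting with $\mathcal M_n$.

**Step 4: the vectors $A(x)\Omega$ and $B(x)\Omega$ converge.** We have
$$A(x)=\sum_{d\ge0}\ \sum_{k\le j_1<\dots<j_d<n}x^{\ell}\,\alpha_{j_1}\alpha_{j_2}^*\alpha_{j_3}\cdots,\qquad \ell=(j_2-j_1)+(j_4-j_3)+\cdots,$$
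where $j_{d+1}=n$ if $d$ is odd. The formula for $B(x)$ is obtained by exchanging $\alpha$ with $\alpha^*$ and replacing $\ell$ by $n-k-\ell$.

We have $\|\mathsf b_j\Omega\|^2\le C/n$ and
$$\|(\alpha_j-\mathsf b_j)\Omega\|^2\le\omega(\hbar N_j-1+q^{N_j})\le\omega(\hbar^2N_j^2)\le C/n^2 .$$
The same bounds hold for the adjoints, with $N_j+1$ in place of $N_j$. Terms with different index sets are orthogonal, because each factor has mean zero. So replacing every $\alpha_j$ by $\mathsf b_j$ changes $A(x)\Omega$ by a vector of squared norm at most $\sum_d\binom nd d^2(C/n)^{d+1}=O(1/n)$.

After this replacement, the $d$-th term is a $d$-particle vector of squared norm at most $C^{d+1}/d!$. Its kernel on the simplex $s_1<\dots<s_d$ converges boundedly almost everywhere to
$$e^{-y((s_2-s_1)+(s_4-s_3)+\cdots)}\sqrt{g_-(s_1)g_+(s_2)g_-(s_3)\cdots},\qquad s_{d+1}=1.$$
Hence $A(x)\Omega$ converges. The same argument applies to $B(x)\Omega$.

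**Step 5: strong convergence.** Let $X_n$ be $\hat A(x)$ or $\hat B(x)$. Let $\mathcal K$ be the set of vectors $v$ for which $X_nv$ converges. It is a closed subspace, since the $X_n$ are uniformly bounded. By Step 4 it contains $\Xi=\lim A(x_0)\Omega$. By (b) it is invariant under $W(K')$. The projection $E$ onto $\mathcal K^\perp$ therefore lies in the algebra generated by $W(K)$, and $E\Xi=0$.

By Kaplansky's density theorem, $E$ is a strong limit of self-adjoint contractions $S$ in the linear span of $W(K)$. By (a), each such $S$ is the strong limit of a bounded sequence of self-adjoint $S_n\in\mathcal M_n$. Truncating by functional calculus, we may assume $\|S_n\|\le1$.

Passing to the limit twice in (4.5) gives $\|E\Omega\|^2\le C\|E\Xi\|=0$. So $\Omega\in\mathcal K$, and by cyclicity $\mathcal K$ is the whole space. Thus $X_n$ converges strongly, and so does every polynomial in such operators. ∎

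### 4.4 Proof of Theorem 4.1

Put $R(x)=\Psi_n(x)\Psi_n(x_0)^{-1}$. The two blocks commute and are independent under $\omega$, and
$$R(x)(1+GF)=\hat A(x)\hat U(x)+\hat B(x)\hat V(x).$$
We invert $1+GF$ approximately. The polynomial $D_J(v)=\sum_{l=0}^{J-1}(1-l/J)(-v)^l$ satisfies
$$1=(1+v)D_J(v)+\frac1J\sum_{l=1}^J(-v)^l .$$
Let $X$ be an operator of the right block. By Lemma 4.2, the elements $(GF)^lXF^i=G^lXF^{i+l}$, for $l=1,\dots,J$, are orthogonal and have $\|\cdot\|_2$-norm at most $\|X\|$. Using (4.2) and Lemmas 4.2 and 4.3, we obtain
$$\big\|R(x)XF^i-(\hat A(x)+\hat B(x)F)D_J(GF)XF^i\big\|_2\le C_0\|X\|\,(J^{-1/2}+J\delta).\tag{4.6}$$
Here $C_0$ depends only on $y_0$.

Fix $m$ and $\eta>0$, and let $x_l=e^{-y_l/n}$ for $1\le l\le m$. Applying (4.6) inductively gives
$$\Big\|R(x_1)\cdots R(x_m)-\sum_{i=0}^dQ_iF^i\Big\|_2\le\eta+C_1\delta .$$
The $Q_i$ are polynomials in $G$, $\hat A(x_l)$ and $\hat B(x_l)$. These polynomials, and the numbers $d$ and $C_1$, depend only on $m,\eta,y_0$, and not on $n$ or $\varepsilon$.

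Let $\mu_n=\omega\big((R(x'_1)\cdots R(x'_{m'}))^*R(x_1)\cdots R(x_m)\big)$, and approximate the first product in the same way by $\sum Q_i'F^i$. For $\eta,\delta\le1$, Lemma 4.2 yields
$$\Big|\mu_n-\sum_i\omega(Q_i'^*Q_i)\Big|\le C_2\eta+C_3\delta .$$
Here $C_2$ depends only on $m,m',y_0$, and $C_3$ also depends on $\eta$. For fixed $\varepsilon$ the sum converges by Lemma 4.3, while $\delta^2\to e^{2y_0\varepsilon}-1$. Letting $\varepsilon\to0$ and then $\eta\to0$ shows that $\mu_n$ is a Cauchy sequence.

By Theorem 3.1, the $\mu_n$ are the mixed moments of the random function
$$r_n(y)=\Psi^{\rm A}(\mathbf z;e^{-y/n})/\Psi^{\rm A}(\mathbf z;x_0),$$
which is bounded by $e^{y_0}$ on $[-y_0,y_0]$. Its finite-dimensional distributions on that interval therefore converge.

Next we show that $r_n$ is tight as an entire function. The function
$$H_n(y)=1+2\frac{r_n'(y)}{r_n(y)}=\frac1n\sum_j\frac{1-e^{-y/n}z_j}{1+e^{-y/n}z_j}$$
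has positive real part for $\operatorname{Re}y>0$. Rotation invariance and the mean value property give $\langle H_n(y_0)^{1/2}\rangle=1$, and hence $\langle|H_n(y_0)|^{1/2}\rangle\le\sqrt2$. A function with positive real part is bounded on compact sets in terms of its value at one point. So $H_n$, and therefore $r_n$, is tight on the right half-plane. For real $s$ and $u$, the quantity $e^{s/2}|r_n(s+iu)|$ is even in $s$ and increasing in $|s|$. This extends tightness to $\mathbb C$.

An entire function is determined by its values on an interval, so $r_n$ converges in law. The limit equals $1$ at $y_0$, and Hurwitz's theorem gives the joint convergence of the zeros. Since $\gamma_n$ has intensity $1/2\pi$, the limit almost surely does not vanish at $0$. Hence $\zeta_n(u)=r_n(iu)/r_n(0)$ converges.

The limit exists along every sequence satisfying (4.1). Interlacing two sequences shows that it depends only on $(\beta,\kappa)$, and a diagonal argument gives continuity. For fixed $n$ and $t=q^{\beta/2}$, the ensemble tends to the circular $\beta$-ensemble as $q\to1$. Letting $q\to1$ fast enough identifies the case $\kappa=0$. ∎

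### 4.5 Properties of the limit

Let $w$ be given by (1.2) if $\kappa>0$, and let $w(u)=|u|^\beta$ if $\kappa=0$.

**Theorem 4.4.** *Let $\gamma$ have the law ${\rm Sine}_{\beta,\kappa}$.*

(i) *The process $\gamma$ is stationary and simple, with intensity $1/2\pi$.*

(ii) *Let $I$ be a bounded open interval. Condition on $\gamma\setminus I$, on the number $p\ge2$ of points in $I$, and on their mean $\bar u$. Then these points have, on the set $\{\mathbf u\in I^p:\sum u_i=p\bar u\}$, a density proportional to*
$$\prod_{i<j}w(u_i-u_j)\prod_{v\in\gamma\setminus I}\ \prod_{i=1}^p\frac{w(u_i-v)}{w(\bar u-v)} .\tag{4.7}$$

(iii) *We have ${\rm Sine}_{2,\kappa}={\rm Sine}_2$ for all $\kappa$. Apart from this, distinct pairs $(\beta,\kappa)$ give distinct laws.*

*Proof.* Stationarity is inherited from rotation invariance.

To find the intensity, expand the power sum $p_r=\sum_j z_j^r$ in Macdonald polynomials. The norm formula [M, (2.5)] gives
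$$\langle|p_r|^2\rangle_n^{(q,t)}\le r\,\frac{1-q^r}{1-t^r}\,\max_{|\lambda|=r}\prod_{(i,j)\in\lambda}\frac{1-q^{j-1}t^{n-i+1}}{1-q^{j}t^{n-i}}\qquad(r\le n/2).$$
By concavity of $1-e^{-s}$, each factor of the product is at most $(n-i+1)/(n-i)\le1+2/n$. So the left side is $O(r)$. Testing against the Fejér kernel of degree $\lfloor n/2\rfloor$, we see that the number of points of $\gamma_n$ in a unit interval has bounded second moment. The intensity $1/2\pi$ therefore passes to the limit.

For (ii), approximate $\gamma$ by taking $\hbar=\kappa/n$ and $\theta=\beta/2$ if $\kappa>0$, and by the circular $\beta$-ensemble if $\kappa=0$. Then (4.7) holds for $\gamma_n$, with $w$ replaced by the pair weight
$$w_n(u)=|(e^{iu/n})_\infty/(te^{iu/n})_\infty|^2\qquad\text{or}\qquad w_n(u)=|1-e^{iu/n}|^\beta ,$$
respectively. After multiplication by a constant, $w_n\to w$ locally uniformly. For $\kappa>0$ this is the convergence $\Gamma_q\to\Gamma$.

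We claim that $|(\log w_n)''(u)|\le C/u^2$ for $0<|u|\le3\pi n/2$. This is clear for $\kappa=0$. For $\kappa>0$, put $h(s,\phi)=\log|1-e^{-s+i\phi}|^2$. Then
$$\log w_n(n\phi)=-\sum_{l\ge0}\int_{l\hbar}^{(l+\theta)\hbar}\partial_sh\,ds .$$
The intervals of integration cover each point at most $\lceil\theta\rceil$ times. Moreover
$$\int_0^\infty|\partial_s\partial_\phi^2h|\,ds\le C\int_0^1|1-re^{i\phi}|^{-3}dr\le C/\phi^2,$$
which proves the claim.

Since $\sum_i(u_i-\bar u)=0$, a distant point $v$ contributes a factor $\exp O(v^{-2})$ to (4.7), uniformly in $n$. By the intensity bound, the points with $|v|>T$ are negligible in probability as $T\to\infty$, uniformly in $n$.

Now realize $\gamma_n\to\gamma$ almost surely. Almost surely $\gamma$ has no point on $\partial I$, so the conditional laws for $\gamma_n$ converge in probability to (4.7). The identity defining the conditional law, tested on bounded continuous functions, then passes to the limit. This proves (ii). Simplicity follows, which completes (i).

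The first assertion of (iii) holds because $q=t$ gives the circular unitary ensemble. Suppose that $(\beta,\kappa)$ and $(\tilde\beta,\tilde\kappa)$ give the same law. By (i), some interval $I$ contains exactly two points with positive probability. Write them as $\bar u\pm u$.

The function $w$ continues analytically, without zeros, to each of the half-planes $\pm\operatorname{Re}u>0$. By Stirling's formula, $(\log w)''=O(|u|^{-2})$ at infinity in horizontal strips. So the product over $v$ in (4.7) is holomorphic and zero-free in the strip $|\operatorname{Re}u|<\operatorname{dist}(\bar u,\partial I)$. Comparing the two conditional densities, we find that $w(2u)/\tilde w(2u)$ extends from small $u>0$ to a holomorphic zero-free function in this strip.

If $\kappa=\tilde\kappa=0$, the behavior at $u=0$ gives $\beta=\tilde\beta$. If $\kappa>0$, then $w$ has a double zero at $0$. Its zeros and poles at points $i\sigma$, $\sigma>0$, have the generating function
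$$1+\sum_{\sigma>0}\operatorname{ord}_{i\sigma}(w)\,e^{-s\sigma}=\frac{1-e^{-\beta\kappa s/2}}{1-e^{-\kappa s}} .$$
If $\tilde\kappa=0$, this forces $\tilde\beta=\beta=2$. If $\tilde\kappa>0$, the two generating functions agree. Letting $s\to0$ gives $\beta=\tilde\beta$. When $\beta\ne2$, the decay rate as $s\to\infty$ then gives $\kappa=\tilde\kappa$. ∎

The bound on power sums follows the argument of Jiang and Matsumoto [JM]. For $\kappa=0$, part (ii) is a weak form of the DLR equations of [DHLM].

## 5 The Koornwinder weight

Let $a,b,c,d\in(-1,1)$. Let $\langle\cdot\rangle_n^{\rm K}$ be the normalized average on $\mathbb T^n$ for the weight
$$\prod_{i<j}\frac{(z_i^{\pm1}z_j^{\pm1})_\infty}{(tz_i^{\pm1}z_j^{\pm1})_\infty}\prod_i\frac{(z_i^{\pm2})_\infty}{(az_i^{\pm1},bz_i^{\pm1},cz_i^{\pm1},dz_i^{\pm1})_\infty},$$
where a product over all signs is understood. Put $\Psi^{\rm BC}(\mathbf z;x)=\prod_j(1+xz_j)(1+xz_j^{-1})$.

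Define the Rogers–Szegő polynomials $h_m$ and vectors $\chi$ by
$$\sum_m h_m(u,v)\frac{x^m}{(q)_m}=\frac1{(ux,vx)_\infty},\qquad \chi(u,v)=\sum_m\frac{h_m(u,v)}{\sqrt{(q)_m}}\,e_m .$$
Set
$$(a_j,b_j,c_j,d_j)=\begin{cases}(a,\ b,\ ct^{i-1},\ dt^{i-1}),&j=2i-1,\\(1,\ ab,\ t^i,\ cdt^{i-1}),&j=2i.\end{cases}$$
For a polynomial $X$ in $\alpha,\alpha^*$, put
$$\varphi_j(X)=\frac{\langle\chi(a_j,b_j),X\chi(c_j,d_j)\rangle}{\langle\chi(a_j,b_j),\chi(c_j,d_j)\rangle}.$$
The series converge absolutely, since the coordinates of $\chi(a_j,b_j)$ are bounded and those of $\chi(c_j,d_j)$ decay exponentially. By the $q$-Mehler formula, the denominator is $(a_jb_jc_jd_j)_\infty/(a_jc_j,a_jd_j,b_jc_j,b_jd_j)_\infty\ne0$. We do not claim that $\varphi_j$ is positive.

**Theorem 5.1.** *Put $\alpha_0=1$ in $\Psi_{2n}$, and let $\varphi=\varphi_1\otimes\dots\otimes\varphi_{2n-1}$. Then*
$$\varphi\big(\Psi_{2n}(x_1)\cdots\Psi_{2n}(x_m)\big)=\big\langle\Psi^{\rm BC}(\mathbf z;x_1)\cdots\Psi^{\rm BC}(\mathbf z;x_m)\big\rangle_n^{\rm K}.$$

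We need two known identities. The first is Warnaar's Littlewood identity [W, Theorem 1.1], transformed by Macdonald's involution (see [HW2, Theorem 2.4]) and rescaled by $t^{1/2}$. In $2n$ variables, with $m_{2n}=\lambda_{2n}$, it reads
$$\sum_{\lambda_{2n}\ge0}P_\lambda(\mathbf y)\prod_{j=1}^{2n}\frac{h_{m_j}(c_j,d_j)}{(q)_{m_j}}=\prod_r\frac1{(cy_r,dy_r)_\infty}\prod_{r<s}\frac1{(ty_ry_s)_\infty}.\tag{5.1}$$
As a formal power series identity it also holds at $t=1$. The second is Gustafson's integral [G]. For $|y_r|<1$ and normalized Haar measure $d\mathbf z$,
$$\int_{\mathbb T^n}\frac{\prod_{i<j}(z_i^{\pm1}z_j^{\pm1})_\infty\prod_i(z_i^{\pm2})_\infty}{\prod_{r=1}^{2n+2}\prod_i(y_rz_i^{\pm1})_\infty}\,d\mathbf z=\frac{2^nn!\,(y_1\cdots y_{2n+2})_\infty}{(q)_\infty^n\prod_{r<s}(y_ry_s)_\infty}.\tag{5.2}$$

*Proof of Theorem 5.1.* Let $\mathcal I$ be the average $\langle\cdot\rangle_n^{\rm K}$ at $t=c=d=0$. Put $(y_{2n+1},y_{2n+2})=(a,b)$ in (5.2), and write $Y=y_1\cdots y_{2n}$. By (2.1),
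$$\sum_{\lambda_{2n}\ge0}\frac{\mathcal I(P_\lambda(\mathbf z,\mathbf z^{-1}))\,P_\lambda(\mathbf y)}{\prod_{j\le2n}(q)_{m_j}}=(abY)_\infty\prod_{r\le 2n}\frac1{(ay_r,by_r)_\infty}\prod_{r<s\le 2n}\frac1{(y_ry_s)_\infty}.$$
Expand the two products on the right by (5.1), with $(t,c,d)$ replaced by $(1,a,b)$. The sum over $m_{2n}$ factors out as $1/(Y,abY)_\infty$. Multiplication by $(abY)_\infty$ leaves $1/(Y)_\infty=\sum_m Y^m/(q)_m$. Comparing coefficients gives
$$\mathcal I(P_\lambda(\mathbf z,\mathbf z^{-1}))=\prod_{j=1}^{2n-1}h_{m_j}(a_j,b_j).\tag{5.3}$$

Define $\iota(e_{m_1}\otimes\dots\otimes e_{m_{2n-1}})=\hat P_\lambda(\mathbf z,\mathbf z^{-1})$, and extend $\iota$ to vectors with exponentially decaying coordinates. It has three properties.

- By (2.2), it intertwines $\Psi_{2n}(x)$ with multiplication by $\Psi^{\rm BC}(\mathbf z;x)$.
- By (5.3), $\mathcal I\circ\iota$ is the pairing with $\bigotimes_j\chi(a_j,b_j)$.
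- By (5.1), $\iota\big(\bigotimes_j\chi(c_j,d_j)\big)$ is a nonzero constant times
$$\prod_i(cz_i^{\pm1},dz_i^{\pm1})_\infty^{-1}\prod_{i<j}(tz_i^{\pm1}z_j^{\pm1})_\infty^{-1}.$$

The last function is the ratio of the weight of $\langle\cdot\rangle_n^{\rm K}$ to the weight of $\mathcal I$. So the two sides of the theorem are proportional, and the case $m=0$ fixes the constant. ∎

Each $\varphi_j$ is a form of the matrix ansatz for the open exclusion process [DEHP, USW]. Finn and Vanicat [FV] wrote rectangular Koornwinder polynomials as matrix products over $2n-1$ such oscillators. In view of Mimachi's duality [Mi] (see [M, Remark 5.1]), Theorem 5.1 should be regarded as a counterpart of their formula. What it adds is a direct proof and the identification with a Szegő recursion.

## 6 Random matrix ensembles associated with compact symmetric spaces

We compare the limit $q\to1$ of the coefficients with those of [KN]. Our numbering of the coefficients is the reverse of theirs.

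### 6.1 Type A

Take $t=q^{\beta/2}$. We have $\|[\alpha_j,\alpha_j^*]\|\le1-q$, and the moments (2.4) tend to $l!/\prod_{i=1}^l(i+j\beta/2)$. So $\alpha_j$ converges in moments to a rotation-invariant variable with $|\alpha_j|^2\sim{\rm Beta}(1,j\beta/2)$. This is the circular model of [KN]. The values $\beta=1,2,4$ correspond to $U(n)/O(n)$, $U(n)$ and $U(2n)/Sp(2n)$.

### 6.2 Type BC

For $n=1$ we have $\Psi_2(x)=1+x(\alpha_1+\alpha_1^*)+x^2$. Theorem 5.1, extended by continuity to $a=1$, therefore shows that under $\varphi_j$ the operator $(\alpha+\alpha^*)/2$ has the Askey–Wilson law with parameters $(a_j,b_j,c_j,d_j)$.

Let $(k_1,k_2,k_3)$ be the multiplicities of one of the spaces in [M, §6.4–§6.12]. Put $\mu=k_1+k_2+\frac12$ and $\nu=k_2+\frac12$, and choose
$$t=q^{k_3},\qquad a=c=q^{\mu/2},\qquad b=d=-q^{\nu/2}.$$
As $q\to1$, the Koornwinder weight tends to the eigenvalue density of that space. The $j$-th Askey–Wilson law tends to the law on $(-1,1)$ with density proportional to $(1-s)^{p-1}(1+s)^{p'-1}$, where
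$$(p,p')=\begin{cases}(\mu+(i-1)k_3,\ \nu+(i-1)k_3),&j=2i-1,\\(ik_3,\ \mu+\nu+(i-1)k_3),&j=2i.\end{cases}$$
Up to sign conventions, these are the laws in the Jacobi model of [KN].

## 7 Final comments

The proof of Theorem 4.1 relies on the positivity of $\omega$, so it does not apply to the functional $\varphi$ of §5. The scaling limit of the Koornwinder ensemble near $z=\pm1$ remains open. We also expect, but have not proved, that Sine$_{\beta,\kappa}$ tends to Sine$_2$ as $\kappa\to\infty$, and that its number variance has the same logarithmic growth as that of Sine$_\beta$.
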